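\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\def\T{\mathbb{T}}\def\ZZ{\mathbb{Z}}\def\R{\mathbb{R}}\def\D{\mathbb{D}}
\def\Ind{\mathbb{I}}\def\X{\mathcal{X}}\def\PP{\mathcal{P}}\def\Obs{\mathcal{O}}
\def\e{\varepsilon}\def\om{\omega}
\def\nn{\mathsf{n}}\def\el{\mathsf{l}}\def\hh{\mathsf{h}}
\def\Re{\operatorname{Re}}\def\Im{\operatorname{Im}}

\title{On recovery of sequences with braided spectrum degeneracy from subsequences: the exact horizon and the minimax error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper determines how much of a square-summable sequence with $m$-braided spectrum degeneracy, $m\ge2$, can be restored from a finite noisy piece of its $m$-periodic subsequence. It was shown in arXiv:1803.07073 that any fixed number of terms can be restored if the underlying spectra vanish like $\exp(-c|\om|^{-q})$ with $q>1$. For all $q\ge1$, we find the asymptotic length of the longest recoverable window, with its exact constant, as the number of observations grows and the $\ell_2$-norm of the noise decreases at arbitrary relative rates. We also find the exponential rate of the minimax error for shorter windows, and its positive limit for windows that are longer by a constant factor. For $q<1$, recovery is impossible.
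\end{abstract}

\section{Introduction}
This paper gives a sharp quantitative form of the recovery theorem of Dokuchaev \cite{D18}.

Developing \cite{D16,D18x}, he introduced classes of sequences with $m$-braided spectrum degeneracy. Such a sequence $x$ is assembled from $2m-1$ sequences whose Z-transforms vanish like $\exp(-c|\om-\beta_d|^{-q})$ at distinct points $\beta_d$. The union of these classes is dense in $\ell_2$. By Theorems 3.3 and 3.6 of \cite{D18}, if $q>1$, then a fixed window $\{x(t)\}_{|t|\le M}$ can be recovered with any prescribed accuracy from the values $x(km)$, $s<|k|\le N$, once $N$ is large enough and the noise level $\rho$ is small enough. This work was continued in \cite{D19} and, for non-periodic observations, in \cite{D20}. As far as we know, all these results are qualitative. They give no rate, no matching lower bound, and no information on windows that grow with the amount of data.

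We show that these questions are governed by one number $H=H(N,\rho)$, which we compute asymptotically for all $q\ge1$. Let $m\ge2$, $s=O(H)$, and $M/(mH)\to u$. If $u<1$, then the minimax error is $\exp(-2H(I(u)+o(1)))$, where $I$ is an explicit function independent of the class. If $u>1$, then the error has an explicit positive limit. Thus the recoverable window ends at $M\sim mH$ (Theorem \ref{ThMain}). The upper bounds hold for every continuous weight with a single zero and a divergent logarithmic integral, and the divergence is necessary.

\subsubsection*{Some definitions and notations}
Let $\D$ be the open unit disc, and let $\T$ be its boundary, with normalized Lebesgue measure $\mu$. We identify $z=e^{i\om}\in\T$ with $\om$. We write
\[
\int f=\int_\T f\,d\mu,\qquad \|f\|^2=\int|f|^2,\qquad \|f\|_v^2=\int|f|^2v .
\]
The Z-transform of $y\in\ell_2=\ell_2(\ZZ)$ is denoted by the corresponding capital letter: $Y(z)=\sum_k y(k)z^{-k}$, so that $y(k)=\int Yz^k$. Sequences are complex valued. The letter $C$ stands for constants that may change from line to line.

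A {\em weight} is a continuous function $w:\T\to[0,1]$ that vanishes at $\om=0$ and nowhere else. Put $Q=-\frac12\log w$ and $w_\rho=w+\rho^2$. Our basic assumption will be
\begin{equation}\label{sz}
\int\log w=-\infty .
\end{equation}
For $q,c>0$, a weight is {\em of type $(q,c)$} if $Q(\om)\sim c|\om|^{-q}$ as $\om\to0$. Then (\ref{sz}) means that $q\ge1$.

For $r>0$, let
\[
\X_\beta(w,r)=\Big\{y\in\ell_2:\ \int |Y|^2/w(\cdot-\beta)\le r\Big\}.
\]
Up to a factor $2\pi$ in $r$, the classes of \cite{D18} correspond to $w=\min(1,L^2\exp(-2c|e^{i\om}-1|^{-q}))$ with $L>1$ and $q>1$. This weight is of type $(q,c)$.

All limits are taken along an arbitrary sequence of pairs $(N,\rho)$ such that
\[
N\in\{1,2,\dots,\infty\},\quad \rho\in[0,1),\quad (N,\rho)\neq(\infty,0),\qquad N\to\infty,\quad\rho\to0 .
\]
The cases $N\equiv\infty$ and $\rho\equiv0$ are allowed. The integers $n,M,s$ below may vary along the sequence, while the class is fixed. We put $\lambda=\log(1/\rho)\in(0,\infty]$.

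\section{Preliminary results: the horizon of predictability}
For a polynomial $P=\sum_jp_jz^j$ and $y\in\ell_2$, we have
\begin{equation}\label{pred}
y(k)-\sum_j\bar p_j\,y(k-j)=\int Yz^k\,\overline{(1-P)} .
\end{equation}
Hence, for $y\in\X_0(w,1)$ observed with a noise of $\ell_2$-norm at most $\rho$, the predictor defined by $P$ has error at most $\|1-P\|_w+\rho\|P\|$. This motivates the following definition.

\begin{definition}
For $1\le n\le N$, let $e_n(N,\rho)$ be the infimum of $\|1-P\|_{w_\rho}$ over the polynomials $P=\sum_{n\le j\le N}p_jz^j$. We call
\[
H=H(N,\rho)=\tfrac12\log\big(1/e_1(N,\rho)\big)
\]
the horizon. A weight satisfying (\ref{sz}) is called regular if $H(N',\rho)\sim H(N,\rho)$ whenever $N,N'$ are finite, $N\to\infty$, $N'\sim N$, and $\rho\to0$.
\end{definition}

Define
\begin{align*}
I(u)&=\sup_{v>0}(\tanh v-uv)=\sqrt{1-u}-u\operatorname{artanh}\sqrt{1-u}\quad(0<u<1),\qquad I(0)=1,\\
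\Psi(u)&=\int_{\{u\sin^2(\om/2)\ge1\}}w\,d\mu\quad(u\ge0).
\end{align*}
Both functions are continuous, and $I>0$. We have $\Psi(u)=0$ for $u\le1$ and $\Psi(u)>0$ for $u>1$.

The next theorem shows that the one-step error determines how far ahead one can predict. It needs no smoothness, symmetry, or monotonicity of the weight.

\begin{theorem}\label{ThP}
Let a weight $w$ satisfy (\ref{sz}). Then $H\to\infty$ and $H/N\to0$. If $n\ge1$ and $n/H\to u\in[0,\infty)$, then $e_n(N,\rho)^2\to\Psi(u)$. If, in addition, $u<1$, then $H^{-1}\log e_n(N,\rho)\to-2I(u)$.
\end{theorem}

\subsubsection*{Robustness of prediction}
We now describe how the horizon depends on truncation and noise. For $q>1$ and $0\le a<1$, let
\begin{align*}
\psi(\sigma)&=(1+\sigma^2)^{-(q+1)/2}(1-a^2+\sigma^2)^{-1/2},\\
\nn(a)&=\frac{4q}{\pi}\int_0^\infty\psi(\sigma)\,d\sigma,\qquad
\hh(a)=\frac{q}{4\pi}\int_0^\infty(2\sigma^2+1-a^2)\psi(\sigma)\,d\sigma,\\
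\el(a)&=1+\frac{2q}{\pi}\int_a^1\!\!\int_0^\infty\frac{\sqrt{(y^2-a^2)(1-y^2)}}{\sigma^2+1-y^2}\,\psi(\sigma)\,d\sigma\,dy .
\end{align*}
Set $\nn(1)=\infty$, $\el(1)=1$, $\hh(1)=q/(2\pi(q-1))$, and
\[
\gamma_q=\frac{4\,\Gamma((q+1)/2)}{\sqrt\pi\,\Gamma(q/2)},\qquad
\lambda_*=\frac{q+1}{2q}\,(c\gamma_q)^{1/(q+1)}N^{q/(q+1)} .
\]

\begin{theorem}\label{ThH}
Every weight of type $(q,c)$ with $q\ge1$ is regular, and its horizon is as follows.
\begin{enumerate}
\item[(i)] If $q=1$, then $H\sim\frac{c}{2\pi}\log\min(\lambda,\sqrt N)$.
\item[(ii)] If $q>1$ and $\lambda\ge\lambda_*$, then
\[
H\sim\frac{q+1}{16(q-1)}\,(c\gamma_q)^{2/(q+1)}N^{(q-1)/(q+1)} .
\]
\item[(iii)] If $q>1$ and $\lambda<\lambda_*$, then $H\sim c\,b^{1-q}\hh(a)$, where $(a,b)\in(0,1]\times(0,\infty)$ is the unique solution of
\begin{equation}\label{ab}
N=c\,b^{-q-1}\nn(a),\qquad \lambda=c\,b^{-q}\el(a).
\end{equation}
In particular, $H\sim\frac{q}{2\pi(q-1)}c^{1/q}\lambda^{1-1/q}$ if $\lambda/\lambda_*\to0$.
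\end{enumerate}
\end{theorem}

\section{The main results: optimal recovery of sequences from subsequences}
Fix an integer $m\ge2$ and distinct numbers $\beta_d\in(-\pi,\pi]$, $|d|<m$. The following is Definition 3.2 of \cite{D18}, restated for a general weight.

\begin{definition}
The strands of $x\in\ell_2$ are the sequences $y_d$, $|d|<m$, given by
\[
y_d(k)=x(km-d)\quad\text{if } kd>0,\qquad y_d(k)=x(km)\quad\text{if } kd\le0 .
\]
The class $\PP(w,r)$ consists of all $x$ such that $y_d\in\X_{\beta_d}(w,r)$ for every $d$.
\end{definition}

Any family of sequences $y_d\in\ell_2$ with
\begin{equation}\label{braid}
y_d(k)=y_0(k)\quad\text{for } kd\le0
\end{equation}
is the family of strands of exactly one $x\in\ell_2$.

\begin{definition}
For integers $M\ge1$ and $0\le s<N$, let $\Obs x=\{x(km)\}_{s<|k|\le N}$. The minimax error of recovery is
\[
E=E(M,s,N,\rho)=\inf_{\mathcal A}\ \sup_{x\in\PP(w,r),\ \|\xi\|_{\ell_2}\le\rho}\ \max_{|t|\le M}\big|x(t)-\mathcal A_t(\Obs x+\xi)\big| ,
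\]
where $\mathcal A=\{\mathcal A_t\}$ runs over all families of complex valued maps, linear or not.
\end{definition}

\begin{theorem}\label{ThMain}
Let $w$ be a weight of type $(q,c)$ with $q\ge1$ or, more generally, any regular weight. Let $s=O(H)$ and $M/(mH)\to u\in[0,\infty)$. Then
\begin{align}
H^{-1}\log E&\to-2I(u)&&\text{if } u<1,\label{m1}\\
E^2&\to r\Psi(u)&&\text{if } u\ge1.\label{m2}
\end{align}
The error $E$ is attained by a linear method.

For an arbitrary weight satisfying (\ref{sz}), the upper limits in (\ref{m1}) and (\ref{m2}) do not exceed the stated values, and both relations hold in full if $N\equiv\infty$.
\end{theorem}

\begin{corollary}\label{CorW}
Let $w$ be regular and $s=O(H)$. Then $E\to0$ if and only if $\limsup M/(mH)\le1$.
\end{corollary}

\begin{proposition}\label{PrD}
Let $w$ be any weight.
\begin{enumerate}
\item[(i)] If (\ref{sz}) holds, then $E\to0$ for all fixed $M$ and $s$. Otherwise $\PP(w,r)$ contains a sequence with $x(1)\ne0$ and $x(km)=0$ for all $k$.
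\item[(ii)] The linear space $\bigcup_{r>0}\PP(w,r)$ is dense in $\ell_2$.
\end{enumerate}
\end{proposition}

We now compare these statements with earlier work. Theorems 3.3 and 3.6 of \cite{D18} give $E\to0$ for fixed $M,s$ and $q>1$. This is the case $u=0$ of Theorem \ref{ThMain}, without the rate. Proposition \ref{PrD} shows that the range of weights cannot be enlarged and that density is retained. Its condition is the classical one of Szeg\H o and Kolmogorov, and its density argument is that of \cite{D16}. We treat periodic observations only; other sets can be reached by relabelling time, as in \cite{D20}.

The closest quantitative results concern the noiseless one-step error $e_1(N,0)$. Rosenblatt \cite{Ros} found its asymptotics for a special density whose zeros have $q=1$; see \cite{BGT} for extensions. Borichev, Kononova and Sodin \cite[Corollary 15]{BKS} showed that $|\log e_1(N,0)|$ is comparable, up to constant factors, to $\log N$ for $q=1$ and to $N^{(q-1)/(q+1)}$ for $q>1$. They suggested that potential theory with an external field should give more, and the proof of Theorem \ref{ThH} follows this suggestion. For $\rho=0$, that theorem is an analogue on the circle of known results for exponential weights on an interval \cite{LL}. The contributions of the present paper are the joint dependence on $N$ and $\rho$, the multi-step law of Theorem \ref{ThP}, and the matching bounds for the braided classes. Similar effects, namely a noise-dependent extrapolation length and a change between sample-limited and noise-limited regimes, were found for analytic functions in \cite{BDM,DT}.

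\subsubsection*{Robustness of recovery}
For a fixed window, as in \cite{D18}, Theorems \ref{ThH} and \ref{ThMain} give the optimal dependence of the error on noise and truncation.

\begin{corollary}\label{CorR}
Let $w$ be of type $(q,c)$, $q\ge1$, and let $M,s$ be fixed. Then $\log(1/E)\sim2H$. In particular,
\[
\log\frac1E\sim
\begin{cases}
\dfrac c\pi\log\min\big(\log(1/\rho),\sqrt N\big), & q=1,\\[2mm]
\dfrac{q+1}{8(q-1)}(c\gamma_q)^{2/(q+1)}N^{(q-1)/(q+1)}, & q>1,\ \lambda\ge\lambda_*,\\[3mm]
\dfrac{q\,c^{1/q}}{\pi(q-1)}\big(\log(1/\rho)\big)^{1-1/q}, & q>1,\ \lambda/\lambda_*\to0 .
\end{cases}
\]
\end{corollary}

In each case, the recoverable window ends at $m/2$ times the right-hand side, asymptotically. For example, let $q=2$. With exact data it ends at $M\sim\frac{3m}{16}(2c)^{2/3}N^{1/3}$. With infinitely many noisy observations it ends at $M\sim\frac m\pi\sqrt{c\log(1/\rho)}$.

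\section{Proofs}
Passing to subsequences, we may assume that $N$ is either always finite or always infinite.

We use standard facts on orthogonal polynomials on $\T$; see \cite[Chapters 1 and 2]{Sim}. Let $\varphi_K$ be the orthonormal polynomial of degree $K$ for $w_\rho\,d\mu$, with positive leading coefficient. Put $\phi_K(z)=z^K\overline{\varphi_K(1/\bar z)}$. Then $\phi_K$ has no zeros in $\overline\D$, $\|\phi_K\|_{w_\rho}=1$, and
\begin{equation}\label{ext}
e^{2H(K,\rho)}=\phi_K(0)=\max\{|P(0)|:\ \deg P\le K,\ \|P\|_{w_\rho}\le1\}.
\end{equation}
Let $g_K=1/\phi_K=\sum_{k\ge0}\hat g_K(k)z^k$. The Bernstein--Szeg\H o identity states that
\begin{equation}\label{BS}
\int T|g_K|^2=\int Tw_\rho\quad\text{for trigonometric polynomials $T$ of degree at most $K$.}
\end{equation}
The Szeg\H o recurrence gives
\begin{equation}\label{rec}
H(K+1,\rho)-H(K,\rho)=-\tfrac14\log(1-|\alpha_K|^2),\qquad |\alpha_K|=\Big|\int z\varphi_K\overline{\phi_K}\,w_\rho\Big| .
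\end{equation}
Szeg\H o's theorem states that $e_1(K,\rho)$ decreases to $\exp(\frac12\int\log w_\rho)$ as $K\to\infty$. Note also that
\begin{equation}\label{min}
e^{-2\min(Q,\lambda)}\le w_\rho\le2e^{-2\min(Q,\lambda)} .
\end{equation}
Consequently,
\begin{equation}\label{jen}
2H\le\int\min(Q,\lambda),\qquad \frac{\rho}{e_1(N,\rho)}\to0 .
\end{equation}
The second relation holds because $e_1/\rho\ge\exp(\frac12\int\log(1+w/\rho^2))$ for $\rho>0$.

We also use the Remez inequality \cite[Section 5.1]{BE}. If a real trigonometric polynomial of degree $K$ is bounded in modulus by $1$ outside a set of length $\ell\le\pi/2$, then it is bounded by $e^{CK\ell}$ everywhere, with an absolute $C$. Apply this to a multiple of $|T|^2$ and use Chebyshev's inequality. This gives an absolute $\kappa$ such that
\begin{equation}\label{rem}
\max_\T|T|\le\mu(J)^{-1/2}e^{\kappa K\mu(J)}\|T\Ind_{\T\setminus J}\|
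\end{equation}
for all trigonometric polynomials $T$ of degree at most $K$ and all $J$ with $0<\mu(J)\le1/8$.

\subsubsection*{Asymptotically optimal predicting kernels}
The idea is that $g_K$ behaves in $\D$ like the singular inner function $\exp(-2H\frac{1+z}{1-z})$, which delays the frequency $\om$ by $H/\sin^2(\om/2)$ steps. Part (i) of the next lemma adapts the argument of M\'at\'e, Nevai and Totik \cite{MNT} to a varying weight. Part (v) uses the usual tilting argument of large deviation theory.

\begin{lemma}\label{LG}
Assume (\ref{sz}). Let $K$ be finite, $K\to\infty$, and $\rho\to0$. Write $\phi=\phi_K$, $g=g_K$, $H=H(K,\rho)$. Let $n\ge1$ and $n/H\to u\in[0,\infty)$. Then:
\begin{enumerate}
\item[(i)] $|\phi|^2w_\rho\to1$ in $L_1$, and $|g|\to\sqrt w$ in $L_2$.
\item[(ii)] $H\to\infty$ and $H/K\to0$. If $K'-K=O(H)$, then $H(K',\rho)\sim H$.
\item[(iii)] $(2H)^{-1}\log|g(z)|\to-(1-|z|^2)/|1-z|^2$ locally uniformly in $\D$.
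\item[(iv)] The measures $\sum_k|\hat g(k)|^2\delta_{k/H}$ converge weakly to the image of $w\,d\mu$ under $\om\mapsto\sin^{-2}(\om/2)$. In particular, $\sum_{k<n}|\hat g(k)|^2\to\Psi(u)$.
\item[(v)] If $u<1$, then $H^{-1}\log\sum_{k<n}|\hat g(k)|^2\to-4I(u)$.
\end{enumerate}
\end{lemma}

{\em Proof of Lemma \ref{LG}.} (i) Fix a positive trigonometric polynomial $T$. For large $K$, H\"older's inequality and (\ref{BS}) give
\[
\int(Tw_\rho)^{1/4}\le\Big(\int|\phi|\sqrt{w_\rho}\Big)^{1/2}\Big(\int T|g|^2\Big)^{1/4}
=\Big(\int|\phi|\sqrt{w_\rho}\Big)^{1/2}\Big(\int Tw_\rho\Big)^{1/4}.
\]
Approximating $1/(w+\eta)$ uniformly, with small $\eta>0$, we can make $Tw$ arbitrarily close to $1$ in $L_1$. Hence $\liminf\int|\phi|\sqrt{w_\rho}\ge1$. Since $\|\phi\|_{w_\rho}=1$, it follows that $|\phi|\sqrt{w_\rho}\to1$ in $L_2$. This proves the first claim and shows that $|g|\to\sqrt w$ in measure. The second claim follows because $\|g\|^2=\int w_\rho\to\int w$.

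(ii) For fixed $K_0$, we eventually have $H\ge H(K_0,\rho)$, and $H(K_0,\rho)\to H(K_0,0)$. By (\ref{sz}) and Szeg\H o's theorem, $H\to\infty$. The function $z\varphi_K/\phi$ has modulus $1$ on $\T$ and mean zero. Hence $|\alpha_K|\le\int\big||\phi|^2w_\rho-1\big|$. By (i), the increments (\ref{rec}) are uniformly small for all large $K$ and small $\rho$. Summing them gives the other two claims.

(iii) Let $J=\{|\om|\le\eta\}$. On $\T\setminus J$, the functions $|\log|g||\le|g|+|\phi|$ are bounded in $L_2$. So (i) implies that $\log|g|\to\frac12\log w$ in $L_1(\T\setminus J)$. Also $\log^+|g|\le\big||g|-\sqrt w\big|\to0$ in $L_1$. Therefore
\begin{equation}\label{dec}
\log|g|=B-2H\nu,\qquad \nu=(2H)^{-1}\Ind_J\log^-|g|\ge0,\qquad B\to\tfrac12\Ind_{\T\setminus J}\log w\ \text{ in }L_1 .
\end{equation}
Since $\int\log|g|=-2H$, we have $\int\nu\to1$. The same bounds for smaller arcs show that the mass of $\nu$ outside any neighbourhood of $\om=0$ tends to zero. Thus $\nu\,d\mu$ tends weakly to the unit mass at $z=1$, and the Poisson formula gives (iii).

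(iv) Fix $p>0$, put $\tau=e^{-p/(2H)}$, and let $\Pi_\tau$ be the Poisson kernel. Uniformly away from $\om=0$, we have $4H\Pi_\tau(\om)\to p/\sin^2(\om/2)$. Hence $4H\Pi_\tau*\nu$ has the same limit at each point outside $J$. Moreover, $\Pi_\tau*B$ has the same $L_1$-limit as $B$. Since $\eta$ is arbitrary, (\ref{dec}) gives
\[
|g(\tau e^{i\om})|^2\to w(\om)e^{-p/\sin^2(\om/2)}\quad\text{in measure.}
\]
These functions are dominated by $\Pi_\tau*|g|^2$, which converges in $L_1$ by (i). Therefore
\[
\sum_k|\hat g(k)|^2e^{-pk/H}=\int|g(\tau z)|^2\to\int we^{-p/\sin^2(\om/2)} .
\]
The total masses converge as well. The continuity theorem for Laplace transforms gives (iv).

(v) For $v>0$, apply (iii) on the circle $|z|=e^{-2v}$. We obtain
\[
S(v):=\sum_k|\hat g(k)|^2e^{-4vk}=\exp\big(-4H(\tanh v+o(1))\big).
\]
The inequality $\sum_{k<n}|\hat g(k)|^2\le e^{4vn}S(v)$ gives the upper bound. If $u=0$, the term $|\hat g(0)|^2=e^{-4H}$ gives the lower bound.

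Let $0<u'<u<1$ and $\e=(u-u')/2$. Choose $v$ with $\cosh^{-2}v=u'$. For $0<\delta<v$, the terms of $S(v)$ with $\pm(k/H-u')\ge\e$ sum to at most
\[
e^{-4H\delta(\e\pm u')}S(v\mp\delta)=S(v)\exp\big(-4H(\delta\e+O(\delta^2)+o(1))\big).
\]
This is $o(S(v))$ for a small fixed $\delta$. All other terms eventually have $H(u'-\e)<k<n$. Hence
\[
\sum_{k<n}|\hat g(k)|^2\ge\tfrac12e^{4vH(u'-\e)}S(v)=\exp\big(-4H(I(u')+v\e+o(1))\big).
\]
It remains to let $u'\uparrow u$. $\Box$

\begin{lemma}\label{LK}
Assume (\ref{sz}). Let $N$ be finite, $n\ge1$, and $n/H\to u\in[0,\infty)$. There are polynomials $P=\sum_{n\le j\le N}p_jz^j$ such that
\begin{enumerate}
\item[(i)] if $u<1$, then $\rho\|P\|\le\|1-P\|_{w_\rho}\le\exp(-2H(I(u)+o(1)))$;
\item[(ii)] if $u\ge1$, then $\rho\|P\|\to0$ and $\limsup\|1-P\|^2_{w_\rho}\le\Psi(u)$.
\end{enumerate}
\end{lemma}

{\em Proof of Lemma \ref{LK}.} We take $\phi=\phi_K$ and $g=g_K$ with $K=N-O(H)$. Then $H(K,\rho)\sim H$ by Lemma \ref{LG}(ii).

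(i) Let $K=N-n$, $R=\sum_{k<n}\hat g(k)z^k$, and $P=1-R\phi$. This polynomial has the required form, and
\[
\rho^2\|P\|^2\le\rho^2\|1-P\|^2\le\|1-P\|_{w_\rho}^2\le\max_\T|R|^2\le n\sum_{k<n}|\hat g(k)|^2 .
\]
Now apply Lemma \ref{LG}(v).

(ii) Fix $U>u$ and a smooth $V:\R\to[0,1]$ with compact support in $(u,U)$. Let $K=N-\lceil UH\rceil$ and $\tilde g=g\Ind_{\{|g|\le2\}}$. By Lemma \ref{LG}(i), $\|g-\tilde g\|\to0$ and $\mu\{|g|>2\}\to0$.

Let $R$ be the image of $\tilde g$ under the multiplier $z^k\mapsto V(k/H)z^k$. This multiplier is an integral of rotations against the Fourier transform of $V$, so $|R|\le C$ on $\T$. Eventually, $P=R\phi$ has the required form. We have $1-P=\Ind_{\{|g|>2\}}+(\tilde g-R)\phi$. By Lemma \ref{LG}(i) and (iv),
\begin{align*}
\|1-P\|^2_{w_\rho}&=\|\tilde g-R\|^2+o(1)=\sum_k\big(1-V(k/H)\big)^2|\hat g(k)|^2+o(1)\\
&\to\int\big(1-V(\sin^{-2}(\om/2))\big)^2w .
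\end{align*}
Also $\rho^2\|P\|^2\le C\int(\rho^2/w_\rho)\,|\phi|^2w_\rho\to0$. Let $V$ tend pointwise to $\Ind_{(u,\infty)}$, with $U\to\infty$, and take a diagonal sequence. $\Box$

\medskip
{\em Proof of Theorem \ref{ThP}.} For fixed $n$ and $\rho>0$, we have $e_n(N,\rho)\downarrow e_n(\infty,\rho)>0$ as $N\to\infty$. So an infinite $N$ can be replaced by a sufficiently large finite one. The upper bounds are then given by Lemma \ref{LK}. For any $P=\sum_{n\le j\le N}p_jz^j$, identity (\ref{BS}) gives
\[
\|1-P\|^2_{w_\rho}=\|(1-P)g_N\|^2\ge\sum_{k<n}|\hat g_N(k)|^2 .
\]
The remaining claims follow from Lemma \ref{LG}(ii), (iv), and (v). $\Box$

\subsubsection*{Calculation of the horizon}
We compare the extremal problem (\ref{ext}) with an explicit solution of the equilibrium problem for the field $\min(c|\om|^{-q},\lambda)$. This strategy, and the placement of zeros in part (i) below, are standard in weighted approximation \cite{LL,ST}. All the facts we need are proved directly.

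\begin{lemma}\label{LF}
Let $F$ be holomorphic in $\D$, with $F'$ continuous on $\overline\D$ and $|F'|\le D$, where $D\ge2$. Let $1\le N<\infty$.
\begin{enumerate}
\item[(i)] If $2\Re(zF')<N$ on $\T$, then there is a polynomial $P$ of degree $N$ with $|P(0)|=e^{\Re F(0)}$ and $|P|\le2eD\,e^{\Re F}$ on $\T$.
\item[(ii)] Let $N\le D$, and let $S\subset\T$ be a finite union of closed arcs, each of length at least $1/D$. If $2\Re(zF')>N$ on $\T\setminus S$, then every polynomial $P$ of degree at most $N$ satisfies
\[
|P(0)|^2\le CD\,e^{2\Re F(0)}\int_S|Pe^{-F}|^2d\mu ,
\]
where $C$ is absolute.
\end{enumerate}
\end{lemma}

{\em Proof of Lemma \ref{LF}.} (i) The function $\theta(\om)=N\om/2-\Im F(e^{i\om})$ increases strictly and gains $\pi N$ over a period. Let $\om_1,\dots,\om_N$ be the points of a period at which $\theta\in\pi\ZZ$. Put $P_0=\prod_j(1-ze^{-i\om_j})$. The argument of $P_0e^{-F}$ is a bounded harmonic function in $\D$. Up to a constant, its boundary values equal $\theta-\pi\lfloor\theta/\pi\rfloor\in[0,\pi)$. So $P_0e^{-F}$ maps $\D$ into a half-plane bounded by a line through the origin. The Herglotz formula gives
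\[
|P_0(z)e^{-F(z)}|\le 2e^{-\Re F(0)}/(1-|z|).
\]
Take $P(z)=e^{\Re F(0)}P_0((1-1/D)z)$.

(ii) Let $P\ne0$ and $P^*(z)=z^N\overline{P(1/\bar z)}$. The functions $|Pe^{-F}|$ and $|P^*e^{-F}|$ agree on $\T$. So they attain the same maximum $A$ over $\overline\D$ at a common point $z_0\in\T$. Their radial derivatives at $z_0$ are nonnegative, whence
\[
N=\Re\frac{z_0P'(z_0)}{P(z_0)}+\Re\frac{z_0(P^*)'(z_0)}{P^*(z_0)}\ge2\Re\big(z_0F'(z_0)\big).
\]
Thus $z_0\in S$. Using the bound for $P$ inside $\D$ and the identity $|P(z)|=|z|^N|P^*(1/\bar z)|$ outside, we get $|P(z)|\le e^2|P(z_0)|$ for $|z-z_0|\le1/D$. By Cauchy's estimate, $|Pe^{-F}|\ge A/2$ on an arc of $S$ of length $1/(CD)$. Since $|P(0)e^{-F(0)}|\le A$, the claim follows. $\Box$

\begin{lemma}\label{Lf}
Let $q>1$ and $0\le a<1$. There is a function $f$, holomorphic in the upper half-plane and with $f'$ continuous in its closure, such that:
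\begin{enumerate}
\item[(i)] $f(X)\sim4i\hh(a)/X$ and $f'(X)\sim-4i\hh(a)/X^2$ as $X\to\infty$.
\item[(ii)] On $\R$, $\Re f(y)\le\min(|y|^{-q},\el(a))$. Moreover, $\Re f(y)=|y|^{-q}$ for $|y|\ge1$ and $\Re f(y)=\el(a)$ for $|y|\le a$.
\item[(iii)] On $\R$, $2\Im f'(y)\le\nn(a)$, with equality for $a\le|y|\le1$.
\end{enumerate}
In addition, $1\le\el(a)\le1+q(1-a)$.
\end{lemma}

{\em Proof of Lemma \ref{Lf}.} Let
\[
G(X)=\frac{iq}{\pi}\sqrt{X^2-a^2}\int_\R\frac{\psi(\sigma)\,d\sigma}{\sigma-\zeta},\qquad\zeta=\sqrt{X^2-1},
\]
where both roots behave like $X$ at infinity. The point $\zeta$ lies in the upper half-plane together with $X$. Since $\psi$ is smooth and even, $G$ is continuous up to $\R$ and $G(-\bar X)=-\overline{G(X)}$.

Insert the identity
\[
\frac1{\sigma-\zeta}=-\frac1\zeta-\frac\sigma{\zeta^2}-\frac{\sigma^2}{\zeta^3}+\frac{\sigma^3}{\zeta^3(\sigma-\zeta)} .
\]
The function $\sigma^3\psi$ is $O(|\sigma|^{1-q})$, and its derivative is $O(|\sigma|^{-q})$. So its Cauchy integral tends to zero at infinity, uniformly in the closed half-plane. Since $\sqrt{X^2-a^2}/\zeta=1+(1-a^2)/(2X^2)+O(X^{-4})$, we obtain
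\[
G(X)=-i\nn(a)/2-4i\hh(a)X^{-2}+o(X^{-2}).
\]
Let $f$ be the primitive of $G+i\nn(a)/2$ that vanishes at infinity. Then (i) holds. On $\R$, both $\Re f$ and $\Im f'$ are even.

For $X=y>1$, the Plemelj formula shows that the integral in $G$ equals
\[
i\pi\psi(\zeta)+2\zeta\int_0^\infty\frac{\psi(\sigma)-\psi(\zeta)}{\sigma^2-\zeta^2}\,d\sigma .
\]
As $\psi$ decreases on $[0,\infty)$, this gives $\Re G(y)=-qy^{-q-1}$ and $\Im G(y)\le0$.

For $0\le y<1$, we have $\zeta=i\sqrt{1-y^2}$ and
\[
G(y)=-\frac q\pi\sqrt{y^2-a^2}\;\Theta(y),\qquad
0<\Theta(y)=\int_\R\frac{\sqrt{1-y^2}\,\psi(\sigma)}{\sigma^2+1-y^2}\,d\sigma\le\frac{\pi}{\sqrt{1-a^2}} .
\]
Thus $G$ is real on $[a,1]$, with $-q\le G\le0$. On $[0,a]$, we have $\Re G=0$ and $\Im G\le0$. This proves (iii). Integrating $\Re G$, and using $q\le qy^{-q-1}$ for $0<y\le1$, we obtain (ii) and the bounds for $\el(a)$. $\Box$

\medskip
{\em Proof of Theorem \ref{ThH}.} {\em The case $q>1$.} Fix $a\in[0,1)$ and $c'>0$, and let $b\to0$ along our sequence. We claim the following.
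\begin{enumerate}
\item[(A)] If $c'<c$, $\liminf Nb^{q+1}>c'\nn(a)$, and $\liminf\lambda b^q>c'\el(a)$, then $\liminf Hb^{q-1}\ge c'\hh(a)$.
\item[(B)] If $c'>c$, $\limsup Nb^{q+1}<c'\nn(a)$, and either $a=0$ or $\limsup\lambda b^q<c'\el(a)$, then $\limsup Hb^{q-1}\le c'\hh(a)$.
\end{enumerate}
Put
\[
F(z)=c'b^{-q}f(X),\qquad X=\frac{2i}{b}\,\frac{1-z}{1+z}.
\]
Then $F'=-ic'b^{-q-1}(1-ibX/2)^2f'(X)$. By Lemma \ref{Lf}(i), $F'$ is continuous on $\overline\D$ and bounded by $D=Cb^{-q-1}$. Moreover,
\[
\Re F(0)\sim2c'b^{1-q}\hh(a),\qquad\log D=o(b^{1-q}).
\]
On $\T$, we have $X=(2/b)\tan(\om/2)$ and
\begin{equation}\label{ph}
2\Re(zF')=c'b^{-q-1}(1+b^2X^2/4)\cdot2\Im f'(X).
\end{equation}

In case (A), we may take $N$ finite, since $H$ is monotone in $N$. As $\Im f'(X)<0$ for large real $|X|$, the expression (\ref{ph}) is at most $(1+O(b^2))c'b^{-q-1}\nn(a)$. This is eventually less than $N$. By Lemma \ref{Lf}(ii),
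\[
\Re F\le\min\big(c'|2\tan(\om/2)|^{-q},\lambda\big)\le\min(Q,\lambda)+C\quad\text{on }\T .
\]
By (\ref{min}), the polynomial of Lemma \ref{LF}(i) satisfies $\|P\|_{w_\rho}\le CD$. Now (\ref{ext}) gives (A).

In case (B), let $S=\{|X|\ge1\}\cup\{|X|\le a\}$ if $a>0$, and $S=\{|X|\ge1\}$ if $a=0$. Off $S$, the expression (\ref{ph}) is at least $c'b^{-q-1}\nn(a)$, which eventually exceeds $N$. On $S$, we have $\Re F\ge\min(Q,\lambda)-C$, so $|e^{-F}|^2\le Cw_\rho$. We may increase the constant in $D$ so that $D\ge N$. Lemma \ref{LF}(ii) and (\ref{ext}) give (B).

Next we examine (\ref{ab}). The functions $\nn,\el,\hh$ are continuous on $[0,1]$, with the values assigned at $a=1$. The function $\nn$ increases strictly. The function $\el$ decreases, because $(y^2-a^2)/(1-a^2+\sigma^2)$ decreases in $a$. For $a=0$, the substitution $\sigma=\tan t$ gives
\[
\nn(0)=\frac{4q}\pi\int_0^{\pi/2}\cos^qt\,dt=\gamma_q,\qquad\hh(0)=\frac{q+1}{16(q-1)}\gamma_q .
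\]
Integrating first in $y$ and then by parts, we find
\[
\el(0)=1+\frac{2q}\pi\int_0^\infty\frac{1-\sigma\operatorname{arccot}\sigma}{(1+\sigma^2)^{1+q/2}}\,d\sigma=\frac{q+1}{2q}\gamma_q .
\]
Eliminating $b$ from (\ref{ab}) gives $\el(a)^{q+1}/\nn(a)^q=\lambda^{q+1}/(cN^q)$. The left-hand side decreases strictly to zero, and $a=0$ corresponds to $\lambda=\lambda_*$. So (\ref{ab}) has a unique solution for $\lambda<\lambda_*$. For $\lambda\ge\lambda_*$, set $a=0$ and define $b$ by the first equation of (\ref{ab}); then $\lambda b^q\ge c\,\el(0)$. In both cases $b\to0$, and we must prove that $Hb^{q-1}\sim c\,\hh(a)$.

We may assume that $a\to a_0\in[0,1]$. If $a_0<1$, apply (A) and (B) with $a_0$ and let $c'\to c$. If $a_0=1$, then $Nb^{q+1}\to\infty$ and $\lambda b^q\to c$. Statement (A) then applies with any $a'<1$ and $c'<c/\el(a')$. Letting $a'\to1$ gives $\liminf Hb^{q-1}\ge c\,\hh(1)$. The opposite bound follows from (\ref{jen}), because
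\[
\int\min(Q,\lambda)\sim\frac{q}{\pi(q-1)}c^{1/q}\lambda^{1-1/q}\sim2c\,b^{1-q}\hh(1).
\]
This proves (ii) and (iii). Once $a_0$ and $b$ are chosen, the argument uses $N$ only through $\lim Nb^{q+1}$. So it gives the same asymptotics for any $N'\sim N$, and $w$ is regular.

{\em The case $q=1$.} Let $\Lambda=\min(\lambda,\sqrt N)$, $0<c'<c$, and $\delta=C_1/\Lambda$, where $C_1>c$ is a large constant. Put
\[
F(z)=\frac{c'}\pi\int_\delta^1\frac{e^t+z}{e^t-z}\,\frac{dt}t .
\]
For $z\in\T$ and $0<t\le1$,
\[
\Re\frac{e^t+z}{e^t-z}=\frac{\sinh t}{\cosh t-\cos\om}\le\frac{2t(1+t^2)}{t^2+|1-z|^2}.
\]
Hence $\Re F\le c'\min(|1-z|^{-1},\delta^{-1})+c'\le\min(Q,\lambda)+C$ on $\T$.

For $|z|\le e^{\delta/2}$, we have $|F|\le C_2/\delta$, with $C_2$ independent of $C_1$. Let $P$ be the Taylor polynomial of $e^F$ of degree $K=\lfloor\Lambda^2\rfloor\le N$. By Cauchy's estimates, $|P-e^F|\le(2/\delta)\exp(C_2/\delta-K\delta/2)$ on $\T$. This tends to zero if $C_1^2>2C_2$. Thus $\|P\|_{w_\rho}\le C$ and $P(0)=\delta^{-c'/\pi}$. By (\ref{ext}), $2H\ge(c'/\pi)\log\Lambda-C$.

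Conversely, (\ref{jen}) gives $2H\le(c/\pi+o(1))\log\lambda$ if $\rho>0$. For finite $N$, we use the argument of \cite[Theorem 2]{BKS}. Let $J=\{|\om|<N^{-1/2}\}$. Off $J$, we have $Q\le C\sqrt N$, so (\ref{rem}) gives $\max_\T|\phi_N|\le e^{C\sqrt N}$. Hence
\[
2H=\int\log|\phi_N|\le C+\int_{\T\setminus J}\big(Q+|\phi_N|\sqrt w\big)\,d\mu\le(c/\pi+o(1))\log\sqrt N .
\]
This proves (i), which also implies regularity. $\Box$

\subsubsection*{Recovery of braided sequences}
The error for $(r,\rho)$ equals $\sqrt r$ times the error for $(1,\rho/\sqrt r)$, and $H(N,\rho/\sqrt r)=H(N,\rho)+O(1)$. So we take $r=1$. Multiplying all strands by $e^{-i\beta k}$ shifts every $\beta_d$ by $-\beta$, and preserves (\ref{braid}) and the moduli of all terms. So, in each argument, we may assume that one chosen $\beta_d$ is zero.

We will use the identity
\begin{equation}\label{mod}
E=\sup\Big\{\max_{|t|\le M}|x(t)|:\ x\in\PP(w,1),\ \|\Obs x\|_{\ell_2}\le\rho\Big\}.
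\end{equation}
This is a standard fact of optimal recovery \cite{MR}; we recall the argument. Denote the right-hand side by $E_0$. If $\|\Obs x\|_{\ell_2}\le\rho$, then both $x$ and $-x$ can produce zero data. Hence $E\ge E_0$.

Conversely, fix $t$ with $|t|\le M$. The set of all admissible pairs $(\Obs x+\xi,x(t))$ is convex and balanced. Let $p$ be its Minkowski functional on its linear span. The functional $(0,\alpha)\mapsto\alpha$ is dominated by $E_0p$. By the Hahn--Banach theorem, it has an extension to the span with the same bound. This extension has the form $(v,\alpha)\mapsto\alpha-\mathcal A_t(v)$ with $\mathcal A_t$ linear. This proves (\ref{mod}) and shows that a linear method is optimal.

The next lemma shows that the unobserved block $|k|\le s$ costs nothing asymptotically, even if it is longer than the horizon by a constant factor.

\begin{lemma}\label{LHole}
Assume (\ref{sz}), let $s=O(H)$, and fix $A>0$. Eventually, every $x$ admissible in (\ref{mod}) satisfies $\max_{|k|\le s}|y_0(k)|\le e^{-AH}$.
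\end{lemma}

{\em Proof of Lemma \ref{LHole}.} Take $\beta_0=0$, $K=N-s$, and write $\phi_K=\sum_jc_jz^j$. For $-s\le l\le N$,
\[
\Big|\sum_j\bar c_j\,y_0(l-j)\Big|=\Big|\int Y_0z^l\,\overline{\phi_K}\Big|\le\|\phi_K\|_w\le1 .
\]
All indices $l-j$ lie in $[-N,N]$. The observed terms contribute at most $\rho\|\phi_K\|\le1$. Put $T(z)=\sum_{|k|\le s}\overline{y_0(k)}z^{k+s}$. It follows that every coefficient of $T\phi_K$ has modulus at most $2$. Hence $|T(z)|\le2|g_K(z)|/(1-|z|)$ in $\D$.

Fix $\eta\in(0,1/4)$. On the disc $|z-1+2\eta|\le\eta$, we have $1-|z|\ge\eta$ and $(1-|z|^2)/|1-z|^2\ge1/(9\eta)$. By Lemma \ref{LG}(ii) and (iii), eventually $|T|\le(2/\eta)e^{-H/(5\eta)}$ on this disc. The concentric disc of radius $2$ contains $\T$, and $\deg T\le2s$. Therefore
\[
\max_\T|T|\le(2/\eta)^{2s+1}e^{-H/(5\eta)} .
\]
Since $s=O(H)$, this is at most $e^{-AH}$ if $\eta$ was chosen small enough. $\Box$

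\medskip
For the lower bound, an extremal sequence of the prediction problem must be embedded in a braid. The strand $y_0$ has to be small on both sides of the origin, and the spectral constraints have to hold at all points $\beta_d$. The next lemma achieves this without losing a constant factor.

\begin{lemma}\label{LGlue}
Assume (\ref{sz}), and let $n=\lceil M/m\rceil=O(H)$. Fix $\e>0$ and put $N'=\lceil(1+\e)N\rceil$, with $N'=\infty$ if $N=\infty$. Then $E\ge(1-o(1))\,e_n(N',\rho)$.
\end{lemma}

{\em Proof of Lemma \ref{LGlue}.} Take $\beta_{m-1}=0$. Put $W_d=1/w(\cdot-\beta_d)$ and $W=1/w$.

{\em Step 1: one strand.} Let $e_*=e_n(N',\rho)$. Let $P_*$ be the projection of $1$ in $L_2(w_\rho\,d\mu)$ onto the closed span of $z^j$, $n\le j\le N'$. Define $Y=z^{-n}w(1-P_*)/e_*$. Then $\|Y\|\le\|Y\|_W\le1$. By orthogonality,
\[
y(n)=e_*-\frac{\rho^2}{e_*}\ge e_*-\rho,\qquad y(n-j)=-\frac{\rho^2}{e_*}\int(1-P_*)z^{-j}\quad(n\le j\le N').
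\]
Split $y=y^-+y^\circ+y^+$ according to the ranges $k<n-N'$, $n-N'\le k\le0$, and $k>0$. Then $\|Y^\circ\|\le\rho^2\|1-P_*\|/e_*\le\rho$.

{\em Step 2: localization in frequency.} Choose a closed arc around $0$ that contains no other $\beta_d$ and on which $W_d\le W$ for all $d$. Fix a continuous $\chi_0:\T\to[0,1]$ supported in this arc and equal to $1$ near $0$. We claim that there are a fixed neighbourhood $J$ of $\{\beta_d\}_{|d|<m}$ and functions $\Delta$ such that
\begin{equation}\label{corr}
\Delta=0\text{ on }J,\qquad\|\Delta\|\to0,\qquad\int(\chi_0Y^-+\Delta)z^k=0\quad(|k|\le N).
\end{equation}
If $N=\infty$, then $Y^-=0$, and we take $\Delta=0$.

Let $N$ be finite. Let $\chi$ be the convolution of $\chi_0$ with the probability density proportional to $\cos^{2l}(\om/2)$, where $l=\lfloor\e N/2\rfloor$. This is a trigonometric polynomial of degree at most $l$, and $\chi\to\chi_0$ uniformly. Since $n=o(N)$, eventually $\int\chi Y^-z^k=0$ for $k\ge-N$.

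The function $\chi_0$ is constant near each $\beta_d$. So, for some $\gamma>0$, eventually $|\chi-\chi_0|\le e^{-\gamma N}$ on a fixed neighbourhood $J$ of these points. Shrink $J$ so that $\mu(J)<\min(1/8,\gamma/\kappa)$. Put $B=\Ind_J(\chi_0-\chi)Y^-$; then $\|B\|\le e^{-\gamma N}$.

Consider the functional $T\mapsto\int BT$ on trigonometric polynomials of degree at most $N$. By (\ref{rem}), its norm with respect to $L_2(\T\setminus J)$ tends to zero. Hence it is represented by a function $B'$ that vanishes on $J$ and satisfies $\|B'\|\to0$. The function $\Delta=(\chi-\chi_0)Y^-+B-B'$ satisfies (\ref{corr}).

{\em Step 3: the braid.} Put $Z=Y^-+Y^\circ$ and
\[
Y_d=\chi_0Z+\Delta\quad(d\ne m-1),\qquad Y_{m-1}=Y^++\chi_0Z+\Delta .
\]
These functions satisfy (\ref{braid}), so they define a sequence $x$. By (\ref{corr}), the $\ell_2$-norm of $y_0$ on $|k|\le N$ is at most $\|\chi_0Y^\circ\|\le\rho$. For $t=nm-(m-1)\in[1,M]$, we therefore have
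\[
|x(t)|=|y(n)+y_0(n)|\ge e_*-2\rho=(1-o(1))e_*,
\]
where the last step uses (\ref{jen}).

It remains to estimate the weighted norms. By (\ref{corr}), $\|\Delta\|_{W_d}\to0$ for all $d$. Next, $\int hY^+\overline Z\to0$ for every fixed continuous $h$. For a trigonometric polynomial $h$, this holds because the supports of $y^+$ and $y^-$ move apart and $\|Y^\circ\|\to0$. The general case follows by uniform approximation.

For $d\ne m-1$, take $h=\chi_0^2W_d$. This gives
\[
\|\chi_0Z\|^2_{W_d}\le\|\chi_0Y\|^2_{W_d}+o(1)\le\|Y\|_W^2+o(1).
\]
For the remaining strand, take $h=(1-\chi_0)W$ and use the pointwise inequality
\[
|Y^++\chi_0Z|^2\le|Y|^2-2(1-\chi_0)\Re(Y^+\overline Z).
\]
Thus $\|Y_d\|_{W_d}\le1+o(1)$ for all $d$. After division by a factor $1+o(1)$, the sequence $x$ is admissible in (\ref{mod}). $\Box$

\medskip
{\em Proof of Theorem \ref{ThMain}.} Let $n=\lceil M/m\rceil$, so that $n/H\to u$.

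The upper bounds use only (\ref{sz}). We may assume that $N$ is finite, since $E$ does not increase with $N$ and $H(N,\rho)\uparrow H(\infty,\rho)$. Let $P$ be given by Lemma \ref{LK}. By (\ref{BS}), $\|Pg_N\|=\|P\|_{w_\rho}\le C$. By Lemma \ref{LG}(iii), $|P|\le C|\phi_N|\le e^{CH}$ on $|z|=1/2$. Cauchy's estimates give $\sum_{j\le n+s}|p_j|\le e^{CH}$.

Let $x$ be admissible in (\ref{mod}), and let $0\le t\le M$. Then $x(t)=y_d(k)$ for some $d\ge0$ and $0\le k\le n$. Take $\beta_d=0$ and apply (\ref{pred}) to $y_d$. All indices $k-j$ lie in $[-N,0]$, where $y_d=y_0$. Hence
\[
|x(t)|\le\|1-P\|_w+\rho\|P\|+e^{CH}\max_{|l|\le s}|y_0(l)| .
\]
For $-M\le t<0$, the same bound follows from the identity $y(k)-\sum_jp_jy(k+j)=\int Yz^k(1-P)$. By Lemma \ref{LHole}, the last term is eventually at most $e^{-3H}$. Since $I\le1$, Lemma \ref{LK} gives the upper bounds in (\ref{m1}) and (\ref{m2}).

If $N\equiv\infty$, the lower bounds follow at once from Lemma \ref{LGlue} and Theorem \ref{ThP}. Let $N$ be finite and $w$ be regular. Lemma \ref{LGlue} holds for every fixed $\e$, so it also holds when $\e\to0$ slowly enough. Then $N'\sim N$ and $H(N',\rho)\sim H$. Theorem \ref{ThP}, applied to $(N',\rho)$, gives the lower bounds. Weights of type $(q,c)$ with $q\ge1$ are regular by Theorem \ref{ThH}. $\Box$

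\medskip
{\em Proof of Corollaries \ref{CorW} and \ref{CorR}.} The first follows from (\ref{m2}), the monotonicity of $E$ in $M$, and the fact that $\Psi(u)>0$ exactly for $u>1$. The second is (\ref{m1}) with $u=0$, combined with Theorem \ref{ThH}. $\Box$

\medskip
{\em Proof of Proposition \ref{PrD}.} (i) The first claim is the upper bound in (\ref{m1}) with $u=0$. If (\ref{sz}) fails, there is an outer function $h$ in $\D$ with $|h|^2=r\,w(\cdot-\beta_{m-1})$ on $\T$. The strands $Y_{m-1}=\bar z\bar h$ and $Y_d=0$, $d\ne m-1$, define the required sequence.

(ii) Let $x\in\ell_2$ have strands $y_d$, and let $J_d$ be disjoint arcs centred at $\beta_d$. Subtract the same function $\sum_p\Ind_{J_p}Y_p$ from every $Y_d$. This preserves (\ref{braid}) and makes the $d$th transform vanish on $J_d$. The new sequence belongs to $\PP(w,r)$ for some $r$, and it tends to $x$ in $\ell_2$ as the arcs shrink. $\Box$

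\end{document}
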